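# Accurate Community Detection for Every Vertex in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Stochastic Block Model with $K$ communities of linear sizes and edge probabilities $p>q$. Yun and Proutiere (2014) showed that the number of misclassified vertices can be kept below $s$ when

$$
\liminf_{n\to\infty}\frac{nI}{\log(n/s)}>1,\qquad I=\alpha_1p+\alpha_2q-(\alpha_1+\alpha_2)\,p^{\frac{\alpha_1}{\alpha_1+\alpha_2}}q^{\frac{\alpha_2}{\alpha_1+\alpha_2}},\tag{1}
$$

where $\alpha_1\le\alpha_2$ are the two smallest community proportions. They conjectured that (1) is necessary. For $\alpha_1<\alpha_2$, later algorithms do better, and we ask what these algorithms give up in exchange.

Call an algorithm *vertexwise consistent* if it classifies each given vertex correctly with probability tending to one whenever edges are independent and more likely inside communities than across them. We prove that (1) is the sharp threshold for such algorithms. Any algorithm that beats it can be made to misclassify a specific vertex with high probability by an assortative change of the model at that vertex alone. Conversely, we give a polynomial-time algorithm, ignorant of $p$, $q$ and the community sizes, under which *every* vertex has error probability at most $e^{-(1-o(1))nI}$. It requires only that edge probabilities be at least $p$ inside communities and at most $q$ across them.

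## 1 Introduction

Community detection algorithms are usually judged by their total number of errors. In the Stochastic Block Model (SBM), the vertices of a community are exchangeable, so this number also describes the risk run by each vertex. Once vertices differ, the two criteria separate: an algorithm can make very few errors and still be wrong about the same vertex almost every time. This paper determines the cost of ruling that out.

A set $V$ of $n$ vertices is divided into hidden communities $V_1,\dots,V_K$. Here $K\ge2$ is fixed, $|V_k|/n\to\alpha_k$, and $0<\alpha_1\le\dots\le\alpha_K$. Each pair $uw$ is an edge independently, with probability $P_{uw}$. We call such a sequence of random graphs an **assortative model with levels $(p,q)$** if

$$
P_{uw}\ge p\ \text{ inside communities},\qquad P_{uw}\le q\ \text{ across communities}.
$$

The SBM is the case of equality. In general, communities may contain hubs, cliques, or any other prescribed subgraph.

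We fix once and for all an integer sequence $m=m_n\to\infty$, growing as slowly as desired. Levels are always required to satisfy, for large $n$ and some model-dependent constant $\epsilon>0$,

$$
m^{13}/n\le q<p\le m^{-13},\qquad 1+\epsilon\le p/q\le1/\epsilon. \tag{2}
$$

The first condition is a uniform version of $nq\to\infty$ and $p\to0$.

The set $\mathcal E$ of misclassified vertices is defined after relabelling the output to agree as much as possible with the truth, with a fixed rule for ties. An algorithm is **vertexwise consistent** if

$$
\max_{v\in V}\mathbb P\{v\in\mathcal E\}\to0\quad\text{in every assortative model.}
$$

No rate of convergence is required. We ask whether such algorithms exist, and how accurate they can be on the ordinary SBM.

We show that they exist and that their optimal error exponent is exactly $nI$. For $1\le s=o(n)$, a vertexwise consistent algorithm can make fewer than $s$ errors in the SBM if (1) holds. It cannot if the upper limit of the same ratio is below one. Thus the conjecture of Yun and Proutiere (2014), which is false for unrestricted algorithms, holds for vertexwise consistent ones, up to the boundary case.

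The lower bound is a short change of measure. Most of the work lies in the algorithm, which attains the exponent $nI$ at every vertex of every assortative model.

## 2 Previous Results

**Exact and Accurate Detection.** For two equal communities, the exact recovery threshold is due to Abbe et al. (2016) and Mossel et al. (2016). Yun and Proutiere (2014) obtained (1) by refining a spectral partition with the *density rule*, which assigns a vertex to the block in which its proportion of neighbours is highest.

The unrestricted optimum was found by Abbe and Sandon (2015) for exact recovery, and by Yun and Proutiere (2016) for general $s$. Write $H_\lambda=\lambda p+(1-\lambda)q-p^\lambda q^{1-\lambda}$ and $a=\alpha_1/(\alpha_1+\alpha_2)$. The optimum is given by the Chernoff–Hellinger divergence

$$
D=\max_{0\le\lambda\le1}(\alpha_1H_\lambda+\alpha_2H_{1-\lambda}),\qquad\text{whereas}\qquad I=(\alpha_1+\alpha_2)H_a .
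$$

The two agree if $\alpha_1=\alpha_2$, and $I<D$ otherwise (Lemma 3). Recent rate-optimal algorithms include those of Liu et al. (2026) and Zhou (2026). We know of no earlier result in which $I$, for $\alpha_1<\alpha_2$, is the optimal exponent over a statistically defined class of algorithms.

**Heterogeneous Graphs.** Zhang and Zhou (2016) found minimax rates for the average error over classes of assortative models. Assortative models can also be generated by the monotone adversary of Feige and Kilian (2001). Against this adversary:

- Perry and Wein (2017) achieve exact recovery at the optimal threshold, given either the community sizes or $(p,q)$.
- Fei and Chen (2019) obtain the optimal error exponent for two equal communities.
- Liu and Moitra (2022) obtain minimax exponents for several unbalanced communities, given $(p,q)$.

Bhaskara et al. (2024) prove exact recovery by spectral bisection when internal probabilities are of a common order. Hopkins et al. (2026) reach optimal accuracy at constant degree under edge corruptions.

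Several of these results allow adversaries who see the graph, which we do not. However, they all control the total number of errors. When exact recovery is out of reach, they give no bound for a specified vertex. To our knowledge, even the existence of a vertexwise consistent algorithm is new.

**Techniques.** Bounding the error exponent of consistent procedures by a change of measure goes back to Bahadur (1960) and Lai and Robbins (1985). Yun and Proutiere (2016) also change the law of the edges at one vertex.

Our initialization follows Guédon and Vershynin (2016), whose argument was adapted to monotone changes by Moitra et al. (2016). The leave-one-out scheme is that of Gao et al. (2017). Alternating diffusion with thresholding is an idea of Merriman et al. (1994), used on graphs by Garcia-Cardona et al. (2014). Our Lemma 5 is related to concentration results for Laplacians (Le et al., 2017) and personalized PageRank (Avrachenkov et al., 2018), but needs no assumption on the degrees.

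## 3 Vertexwise Consistent Algorithms and Their Performance

Let $A$ be the adjacency matrix, let $e(v,S)=\sum_{w\in S}A_{vw}$, and let $J$ be the all-ones matrix.

---

**Algorithm 1: Diffusion Partition**

**Input:** $A$, $K$, $m$.

1. Run Algorithm 2 on the whole graph. Call its output the reference partition.
2. For each $v\in V$:
   - Run Algorithm 2 with $v$ deleted. Number the resulting blocks $\hat S^v_1,\dots,\hat S^v_K$ to agree as much as possible with the reference partition.
   - Put $v$ in $\hat V_k$, where $k$ maximizes $e(v,\hat S^v_k)/|\hat S^v_k|$.

**Output:** $(\hat V_k)_{k\le K}$.

---

**Algorithm 2: Initialization and diffusion**

1. Give each pair of vertices an independent uniform colour in $\{0,\dots,m\}$. Let $A^i$ be the adjacency matrix of the edges of colour $i$, and let $L_i=\operatorname{diag}(A^i\mathbf 1)-A^i$.
2. For each $\eta\in\{1/n,2/n,\dots,1\}$:
   - Find $X$ maximizing $\langle A^0-\eta J,X\rangle$, to additive accuracy $1$, over $\mathcal X=\{X\succeq0:\ X_{uw}\ge0,\ X_{uu}=1\}$.
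   - For each $(c_1,\dots,c_K)\in V^K$, form a partition by assigning each $w$ to $\arg\max_kX_{c_kw}$. Accept it if the sum of $1-X_{uw}$ over ordered pairs in a common block is at most $n^2/m^3$.

   Let $(S_k)$ be a partition accepted at the largest possible $\eta$.
3. Set $\pi_k=|S_k|/n$, $T=\lceil\sqrt{\log m}\,\rceil$ and $\kappa=T/m$. For a probability vector $z\in\mathbb R^K$, define
$$\Pi(z)=\frac{(z-\kappa\pi)_+}{\|(z-\kappa\pi)_+\|_1}.$$
   For each $h\in\{1/j:\ j=m^{12},\dots,n\}$:
   - Start from the $n\times K$ matrix $x^0_{uk}=\mathbf 1\{u\in S_k\}$.
   - For $i=1,\dots,m$, obtain $x^i$ by applying $\Pi$ to each row of $(\mathrm{Id}+hL_i)^{-1}x^{i-1}$.
   - Call $h$ *stable* if $\sum_u\|x^i_u-x^0_u\|_1\le n/m^2$ for all $i\le m$.
4. Take the largest stable $h$. Put $u$ in $\hat S_k$, where $k$ maximizes $x^m_{uk}/\pi_k$.

**Output:** $(\hat S_k)_{k\le K}$.

---

Ties are broken by a fixed rule. If a step is undefined, an arbitrary partition is returned. The procedure has three stages.

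**1. Initialization.** A semidefinite program labels all but $o(n)$ vertices correctly. We have no control over which vertices are wrong.

**2. Diffusion.** The density rule cannot by itself repair these errors. For example, the members of a wrongly labelled clique of size much larger than $np$ simply confirm one another. Laplacian diffusion behaves differently. Extra internal edges move wrong labels around without increasing their total mass, while ordinary edges bring in correct labels. The map $\Pi$ removes the mass that leaks between communities. The stability test selects the strength of the diffusion without estimating $p$ or $q$.

**3. Improvement.** After diffusion, every fixed set of at least $np/m$ vertices is almost entirely correct, with very high probability. This applies to the extra neighbours of $v$, so the density rule can now be used at $v$.

The algorithm solves $O(n^2)$ semidefinite programs and performs $n^{K+O(1)}$ further operations.

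**Theorem 1.** *In every assortative model with levels $(p,q)$, Diffusion Partition satisfies*

$$
\max_{v\in V}\mathbb P\{v\in\mathcal E\}\le e^{-(1-o(1))nI}.
$$

*In particular, it is vertexwise consistent. If $1\le s=o(n)$ and (1) holds, then $|\mathcal E|<s$ with high probability.*

The converse concerns the ordinary SBM. It allows algorithms that are randomized, computationally unbounded, and tuned to the parameters of that SBM.

**Theorem 2.** *Consider the SBM with levels $(p,q)$.*

*(i) Every vertexwise consistent algorithm satisfies*

$$
\min_{v\in V_1}\mathbb P\{v\in\mathcal E\}\ge e^{-(1+o(1))nI}.
$$

*Suppose further that $1\le s=o(n)$ and $\limsup nI/\log(n/s)<1$.*

*(ii) Under every vertexwise consistent algorithm, $|\mathcal E|\ge s$ with high probability.*

*(iii) If an algorithm achieves $|\mathcal E|<s$ with high probability, then there is an assortative model in which it misclassifies a specific vertex with probability tending to one. This model differs from the SBM only in the community and the edge probabilities of that vertex.*

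Three cases illustrate the theorems.

- **Equal smallest communities.** If $\alpha_1=\alpha_2$, then $I=D$. Every vertex can be protected at no cost in the exponent.
- **Weak contrast.** As $p/q\downarrow1$, we have $H_\lambda\sim\lambda(1-\lambda)(p-q)^2/(2p)$, so $I/D\to4\alpha_1\alpha_2/(\alpha_1+\alpha_2)^2$. The cost can therefore be an arbitrarily large factor.
- **Exact reconstruction.** Let $(\alpha_1,\alpha_2)=(\frac14,\frac34)$, $p=\frac{4\log n}{n}$ and $q=\frac{\log n}{4n}$. Then $nI=\frac{11}{16}\log n$ and $nD\ge\frac98\log n$, so exact recovery is possible although (1) fails. Take any algorithm that achieves it. Appendix B produces a vertex of the large community that this algorithm misclassifies with high probability. Its edge probability is $\frac{3\log n}{4n}$ towards its own community and $\frac{\log n}{2n}$ towards the other. It thus expects $4.5$ times as many neighbours in its own community.

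## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Write $d=np$ and take $n$ large. An event holds *with overwhelming probability* if it fails with probability $e^{-\omega(d)}$. Constants may depend on $K$, $\alpha$ and $\epsilon$, and all estimates are uniform in $P$. We use the first condition in (2) only up to constant factors, so the estimates also apply after deleting a vertex.

If $L$ is the Laplacian of a graph with nonnegative weights and $W$ is a nonnegative diagonal matrix, then $(\mathrm{Id}+L+W)^{-1}$ is symmetric and has nonnegative entries. For $W=0$ it is doubly stochastic. In particular, $\Pi$ is always applied to probability vectors.

We state the intermediate results first and prove them in the following subsections. Let $I_{kj}$ be defined like $I$, with $(\alpha_k,\alpha_j)$ in place of $(\alpha_1,\alpha_2)$.

**Lemma 3.** *We have $\min_{k\ne j}I_{kj}=I=\Theta(p)$. Moreover $I\le D$, with equality exactly when $\alpha_1=\alpha_2$.*

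**Lemma 4.** *With overwhelming probability, the following hold after renumbering the blocks $S_k$.*

- *(H1) The partition $(S_k)$ misclassifies $O(n/m^3)$ vertices. In particular, $\pi_k=\alpha_k+o(1)$.*
- *(H2) Uniformly in $u$, $k$ and $i$, the number of $w\in V_k$ such that the pair $uw$ has colour $i$ is $(\alpha_k+o(1))n/(m+1)$.*

The next lemma is what allows arbitrary internal edge probabilities.

**Lemma 5.** *Let $L$ be the Laplacian of any random simple graph with independent edges. For $0<h\le1/4$, let $G=(\mathrm{Id}+hL)^{-1}$ and $\tilde G=(\mathrm{Id}+h\,\mathbb EL)^{-1}$. For every fixed $x\in[0,1]^V$ and $N\subset V$,*

$$
\mathbb E\exp\Big(h^{-1/2}\sum_{u\in N}\big|(Gx-\tilde Gx)_u\big|\Big)\le e^{8|N|}.
$$

In Lemmas 6 and 7, we condition on the colours and on $A^0$, and assume (H1) and (H2). The graphs $A^1,\dots,A^m$ are then independent, each with independent edges.

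For each $h$, define the deterministic *averaged run* $\tilde x^0=x^0,\tilde x^1,\dots,\tilde x^m$ by replacing every $L_i$ with its conditional expectation. For $u\in V_k$, set

$$
\Delta^i_u=\|x^i_u-\tilde x^i_u\|_1,\qquad y^i_u=1-\tilde x^i_{uk}.
$$

**Lemma 6.** *For every $h$ in the grid, every $i\le m$ and every fixed $N\subset V$,*

$$
\mathbb P\Big\{\sum_{u\in N}\Delta^i_u>\frac{|N|}{2m^2}\Big\}\le e^{-m^2|N|/4}.
$$

Let $\rho=1/(1+\epsilon)$ and $\theta=2/(1+\rho)$, so that $q\le\rho p$ and $\rho\theta<1<\theta$. Define

$$
h^\star=\Big\lceil\frac{d}{(m+1)\theta\kappa}\Big\rceil^{-1}.
$$

Since $1/h^\star=\Theta(d/T)$, we have $m^{12}\le1/h^\star\le d$. Thus $h^\star$ belongs to the grid.

**Lemma 7.** *(a) If $h=h^\star$, then $\max_{i\le m}\|y^i\|_1=o(n/m^2)$.*

*(b) If $h\ge h^\star$ and $\max_{i\le m}\|y^i\|_1\le n/m^2$, then for all $k\ne j$ and every $u\in V_k$,*

$$
\tilde x^m_{uk}/\pi_k-\tilde x^m_{uj}/\pi_j\ge1-1/\theta .
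$$

**Corollary 8.** *Fix $N\subset V$ with $|N|\ge d/m$. With overwhelming probability, the output of Algorithm 2 misclassifies at most $n/m$ vertices in total, and at most $|N|/m$ vertices of $N$.*

*Proof.* Assume (H1) and (H2). Apply Lemma 6 to both $N$ and $V$, for all $i\le m$ and all of the at most $d$ grid values $h\ge h^\star$. The total failure probability is at most $2md\,e^{-md/4}$. Suppose that no failure occurs.

The $\ell_1$ distance from $\tilde x^i_u$ to the true label vector of $u$ is $2y^i_u$. By Lemma 7(a), the run with $h=h^\star$ satisfies

$$
\sum_u\|x^i_u-x^0_u\|_1\le\frac n{2m^2}+2\|y^i\|_1+2\|y^0\|_1\le\frac n{m^2}.
$$

So $h^\star$ is stable, and the selected $h$ is at least $h^\star$. Stability of the selected $h$ gives

$$
2\|y^i\|_1\le\frac n{m^2}+\frac n{2m^2}+O(n/m^3),
$$

so Lemma 7(b) applies. Every misclassified $u$ therefore has $\Delta^m_u\ge c$, for a constant $c>0$. There are $O(n/m^2)$ such vertices in $V$, and $O(|N|/m^2)$ in $N$. ∎

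**Proof of Theorem 1.** Fix $v\in V_k$. We first separate the extra edges of $v$ from its ordinary ones. For $w\in V_k\setminus\{v\}$, write $A_{vw}=\max(F_w,Z_w)$, where $F_w$ and $Z_w$ are independent Bernoulli variables with means $(P_{vw}-p)/(1-p)$ and $p$. Set

$$
B_w=pF_w+(1-F_w)Z_w .
$$

For $w\notin V_k$, set $F_w=0$ and $B_w=A_{vw}$. In both cases,

$$
A_{vw}=(1-p)F_w+B_w .
$$

Given $F$, the variables $B_w$ are independent and lie in $[0,1]$. Their means equal $p$ on $V_k$ and are at most $q$ elsewhere.

Condition on $F$ and let $N=\{w:F_w=1\}$. The partition computed without $v$ is independent of $F$ and $B$. For the analysis, number its blocks $\hat S_1,\dots,\hat S_K$ to match the truth. By Corollary 8, with overwhelming probability it has at most $n/m$ errors, of which at most $|N|/m$ lie in $N$ if $|N|\ge d/m$. Condition on such a partition.

Let $\hat\pi_l=|\hat S_l|/n=\alpha_l+o(1)$. For $j\ne k$, put

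$$
c_w=\frac{\mathbf 1\{w\in\hat S_k\}}{\hat\pi_k}-\frac{\mathbf 1\{w\in\hat S_j\}}{\hat\pi_j}.
$$

The density rule can select $\hat S_j$ only if $\sum_wc_wA_{vw}\le0$. If $|N|\ge d/m$, then $\sum_{w\in N}c_w\ge0$. Otherwise this sum is at least $-O(d/m)$. In either case, selecting $\hat S_j$ requires $\sum_wc_wB_w\le O(d/m)=o(d)$.

We apply Chernoff's bound with the bounded parameter $\lambda=\frac{\alpha_k\alpha_j}{\alpha_k+\alpha_j}\log\frac pq$. Since $\mathbb Ee^{\tau B_w}\le\exp((e^\tau-1)\mathbb EB_w)$ for all real $\tau$, the probability of selecting $\hat S_j$ is at most

$$
\exp\Big(n\alpha_kp\,(e^{-\lambda/\alpha_k}-1)+n\alpha_jq\,(e^{\lambda/\alpha_j}-1)+o(d)\Big)=e^{-nI_{kj}+o(d)}.
$$

By Lemma 3, $v$ selects a wrong block with probability at most $e^{-(1-o(1))nI}$, uniformly in $v$.

It remains to match the labels. With overwhelming probability, the reference partition is within $n/m$ of the truth under some relabelling $\gamma$. If the partition computed without $v$ is also that close to the truth, Algorithm 1 aligns the two correctly. So each vertex is wrong under $\gamma$ with probability at most $\varepsilon_n=e^{-(1-o(1))nI}$.

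By Markov's inequality, at most $\alpha_1n/2$ vertices are wrong under $\gamma$, except with probability $O(\varepsilon_n)$. In that case $\gamma$ is the unique optimal relabelling. This proves the first claim. The last claim follows from

$$
\mathbb P\{|\mathcal E|\ge s\}\le\frac ns\,e^{-(1-o(1))nI}.\qquad∎
$$

### A.2 Proof of Lemma 3

The strict weighted AM–GM inequality and (2) give $I=\Theta(p)$. Let $\varphi(x,y)=x\log(x/y)-x+y\ge0$. Differentiation shows that

$$
I_{kj}=\min_{x>0}\{\alpha_k\varphi(x,p)+\alpha_j\varphi(x,q)\},\tag{3}
$$

with minimizer $p^{\alpha_k/(\alpha_k+\alpha_j)}q^{\alpha_j/(\alpha_k+\alpha_j)}$. Hence $I_{kj}$ is nondecreasing in both proportions, and its minimum over $k\ne j$ is $\min(I_{12},I_{21})$.

Put $\tau=\frac12\log(p/q)$. Convexity of $\sinh$ on $[0,\infty)$ gives

$$
H_{1-a}-H_a=2\sqrt{pq}\,\big[(1-2a)\sinh\tau-\sinh((1-2a)\tau)\big]\ge0,
$$

so $I_{21}\ge I_{12}$.

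Finally, $H_\lambda$ is strictly concave in $\lambda$. If $a=1/2$, this gives $D=I$. If $a<1/2$, it gives $H_a\le(H_a+H_{1-a})/2<H_{1/2}$, so $I<(\alpha_1+\alpha_2)H_{1/2}\le D$. ∎

### A.3 Proof of Lemma 4

By Hoeffding's inequality, all the counts in (H2) are within $n/m^2$ of their means, except with probability $2nK(m+1)e^{-2n/m^4}$. By (2), $n/m^4\ge\max(m^9d,n^{11/13})$. This proves (H2).

For (H1), we do not condition on the colours. Set $p_0=p/(m+1)$, $q_0=q/(m+1)$ and $d_0=np_0=\Omega(m^{12})$. By thinning internal edges, construct $B\le A^0$ with independent edges, such that internal edges have probability exactly $p_0$ and $B=A^0$ across communities.

Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors show that, with probability at least $1-e^{-n}$,

$$
\max_{g,g'\in\{\pm1\}^n}g^\top(B-\mathbb EB)g'=O(n\sqrt{d_0}).
$$

Grothendieck's inequality states that $|\langle W,X\rangle|\le2\max_{g,g'}g^\top Wg'$ for every real matrix $W$ and every $X\succeq0$ with unit diagonal. Therefore

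$$
\sup_{X\in\mathcal X}|\langle B-\mathbb EB,X\rangle|=O(n\sqrt{d_0}).\tag{4}
$$

Let $X^\star\in\mathcal X$ be the indicator matrix of pairs in a common community. Choose a grid point $\eta^\star=(1+o(1))(p_0+q_0)/2$. Below, $\|\cdot\|_1$ is the entrywise norm and $c>0$ is a constant.

**Some partition is accepted at $\eta^\star$.** Let $X$ be the solution at $\eta^\star$. The matrix $A^0-B$ is nonnegative and is supported where $X^\star-X\ge0$. By (4),

$$
1\ge\langle A^0-\eta^\star J,X^\star-X\rangle\ge\langle B-\eta^\star J,X^\star-X\rangle\ge cp_0\|X^\star-X\|_1-O(n\sqrt{d_0}).
$$

So $\|X^\star-X\|_1=O(n^2/m^6)$. Each $V_k$ thus contains a vertex $c_k$ whose row of $X^\star-X$ has norm $O(n/m^6)$.

If $w\in V_k$ is assigned to $j\ne k$, then $X_{c_jw}+(1-X_{c_kw})\ge1$. The resulting partition therefore has $O(n/m^6)$ errors. Its acceptance sum is $O(n^2/m^6)$, so it is accepted.

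**Every partition accepted at some $\eta\ge\eta^\star$ satisfies (H1).** Let $X$ be the solution at $\eta$. The entrywise product $X'=X\circ X^\star$ belongs to $\mathcal X$. The difference $X-X'$ is nonnegative and is supported across communities. By (4),

$$
-1\le\langle A^0-\eta J,X-X'\rangle\le-cp_0\|X-X'\|_1+O(n\sqrt{d_0}).
$$

So the entries of $X$ across communities sum to $O(n^2/m^6)$. Together with acceptance, this shows that only $O(n^2/m^3)$ pairs from different communities share a block.

For each $k$, choose a block containing at least $|V_k|/K$ vertices of $V_k$. It contains $O(n/m^3)$ vertices outside $V_k$. The chosen blocks are therefore distinct, so they are all $K$ blocks, and (H1) follows. ∎

### A.4 Proof of Lemma 5

For a pair $e=uw$, let $\nabla_e$ be the row vector with $\nabla_ez=z_u-z_w$. Then $L=\sum_eA_e\nabla_e^\top\nabla_e$. Let $G_e^+$ and $G_e^-$ denote $G$ with $A_e$ set to $1$ and $0$, respectively. We have

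$$
G_e^+-G_e^-=-h\,G_e^+\nabla_e^\top\nabla_eG_e^-,\qquad|\nabla_eG_e^-x|\le1.\tag{5}
$$

**Bias.** We show that $|\mathbb E(Gx)_v-(\tilde Gx)_v|\le12h$ for every $v$. Put $\delta_u=1+h\sum_wP_{uw}$.

Fix $e=uw$, and let $Y$ be the number of edges at $u$ other than $e$. Deleting all edges not incident to $u$ decreases the Laplacian in the semidefinite order. Inverting the matrix of the remaining star gives

$$
(G_e^+)_{uu}\le\Big(1+\frac{h(1+Y)}{1+h}\Big)^{-1}\le\frac2{1+h(1+Y)}.
$$

Also, $\mathbb E\frac1{1+Y}=\int_0^1\mathbb E\tau^Y\,d\tau\le\int_0^1e^{-(1-\tau)\mathbb EY}d\tau\le1/\mathbb EY$. Hence

$$
\mathbb E(G_e^+)_{uu}\le2\min\Big(1,\frac1{h\,\mathbb EY}\Big)\le\frac6{2+h\,\mathbb EY}\le\frac6{\delta_u}.
$$

Since $G_e^+$ is positive definite with nonnegative entries, $0\le\nabla_eG_e^+\nabla_e^\top\le(G_e^+)_{uu}+(G_e^+)_{ww}$. By (5),

$$
\big|\mathbb E[(A_e-P_e)\nabla_eGx]\big|=P_e(1-P_e)\big|\mathbb E\,\nabla_e(G_e^+-G_e^-)x\big|\le6hP_e\Big(\frac1{\delta_u}+\frac1{\delta_w}\Big).\tag{6}
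$$

Let $\psi$ be column $v$ of $\tilde G$. It is a probability vector, and $(\mathrm{Id}+h\,\mathbb EL)\psi\ge0$ gives $h\sum_wP_{uw}\psi_w\le\delta_u\psi_u$. The resolvent identity reads

$$
(Gx-\tilde Gx)_v=-h\sum_e(A_e-P_e)(\nabla_e\psi)(\nabla_eGx).
$$

Using (6) and $|\nabla_e\psi|\le\psi_u+\psi_w$, we obtain

$$
|\mathbb E(Gx-\tilde Gx)_v|\le6h\sum_u\frac1{\delta_u}\sum_whP_{uw}(\psi_u+\psi_w)\le12h\sum_u\psi_u=12h.
$$

**Fluctuations.** Let $g$ equal $\pm1$ on $N$ and $0$ elsewhere. Set $Z=g^\top Gx$ and $Z_e=g^\top G_e^-x$. By (5),

$$
|Z-Z_e|\le hA_e|\nabla_eGg|\le2h,\qquad\sum_e(Z-Z_e)^2\le h\,g^\top G(hL)Gg\le h|N|.
$$

The last step uses that the eigenvalues of $G(hL)G$ have the form $\tau/(1+\tau)^2\le1$.

We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). If $Z$ is a function of independent variables and $Z_e$ does not depend on the variable indexed by $e$, then

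$$
\lambda\,\mathbb E[Ze^{\lambda Z}]-\mathbb Ee^{\lambda Z}\log\mathbb Ee^{\lambda Z}\le\sum_e\mathbb E\big[e^{\lambda Z}\phi(-\lambda(Z-Z_e))\big],\qquad\phi(\tau)=e^\tau-\tau-1.
$$

For $0<\lambda\le h^{-1/2}$, the argument of $\phi$ lies in $[-1,1]$, where $\phi(\tau)\le\tau^2$. Thus the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda Z}$ is at most $h|N|$. Integrating from $0$ to $h^{-1/2}$ gives

$$
\mathbb E\exp\big(h^{-1/2}(Z-\mathbb EZ)\big)\le e^{|N|}.
$$

The sum in the lemma equals $\max_gg^\top(G-\tilde G)x$. Summing over the $2^{|N|}$ choices of $g$ and adding the bias bounds the required expectation by $\exp\big((\log2+1+12\sqrt h)|N|\big)\le e^{8|N|}$. ∎

### A.5 Proof of Lemma 6

We first show that, for probability vectors $z$ and $z'$,

$$
\|\Pi(z)-\Pi(z')\|_1\le(1-\kappa)^{-1}\|z-z'\|_1.\tag{7}
$$

Write $z=g+r$ with $g=(z-\kappa\pi)_+$ and $r=\min(z,\kappa\pi)$, and likewise $z'=g'+r'$. In each coordinate, $g$ and $r$ are nondecreasing functions of $z$. Hence $\|g-g'\|_1+\|r-r'\|_1=\|z-z'\|_1$. Since $\|g\|_1=1-\|r\|_1\ge1-\kappa$,

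$$
\|\Pi(z)-\Pi(z')\|_1\le\frac{\|g-g'\|_1+\big|\|g\|_1-\|g'\|_1\big|}{\|g\|_1}\le\frac{\|g-g'\|_1+\|r-r'\|_1}{1-\kappa}.
$$

This proves (7).

For a bounded random vector $\xi\in\mathbb R^V$, define

$$
\|\xi\|_*=\inf\Big\{\tau>0:\ \mathbb E\exp\Big(\tau^{-1}\sum_{u\in N}|\xi_u|\Big)\le e^{8|N|}\ \text{ for all }N\subset V\Big\}.
$$

By convexity of the exponential, this is a norm. It is monotone in $|\xi|$ and invariant under deterministic permutations of the coordinates. A doubly stochastic matrix is a convex combination of permutation matrices, so a deterministic one cannot increase this norm.

Let $G_i=(\mathrm{Id}+hL_i)^{-1}$, and let $\tilde G_i$ be its counterpart in the averaged run. By (7), coordinatewise,

$$
(1-\kappa)\Delta^i\le\tilde G_i\Delta^{i-1}+\sum_{k=1}^K\big|(G_i-\tilde G_i)x^{i-1}_{\cdot k}\big|.
$$

The matrix $x^{i-1}$ is independent of $A^i$. Applying Lemma 5 conditionally on it gives

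$$
\|\Delta^i\|_*\le(1-\kappa)^{-1}\big(\|\Delta^{i-1}\|_*+K\sqrt h\big).\tag{8}
$$

Now $\Delta^0=0$, $\sqrt h\le m^{-6}$ and $(1-\kappa)^{-m}\le e^{2T}=m^{o(1)}$. Therefore $\|\Delta^i\|_*\le Ke^{2T}m^{-5}<m^{-4}$. By Markov's inequality, the probability in the lemma is at most $\exp(8|N|-m^2|N|/2)\le e^{-m^2|N|/4}$. ∎

Rounding each row to a probability vector within distance $1/n$ adds only $O(1/n)$ to (8). So the iterates may be stored with $O(\log n)$ bits per entry.

### A.6 Proof of Lemma 7

Fix $h\ge h^\star$ and a step $i$. Put $t=hd/(m+1)$. Its value at $h^\star$ is $t^\star=(1+o(1))\theta\kappa$. In general $t$ may be large.

On pairs of colour $i$, split the averaged weight $hP_{uw}$ into

$$
b_{uw}=h\min(P_{uw},p),\qquad f_{uw}=h(P_{uw}-p)_+.
$$

Set both to zero on other pairs. Then $f$ vanishes across communities, and $b_{uw}\le(m+1)t/n$. Write $b(u,S)=\sum_{w\in S}b_{uw}$. By (H2), for $u\in V_k$ and $j\ne k$,

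$$
b(u,V_k)=(\alpha_k+o(1))t,\qquad b(u,V_j)\le(\rho\alpha_j+o(1))t,\qquad b(u,V)\le2t.\tag{9}
$$

Let $L_f$ be the Laplacian of $f$, and let $R=(\mathrm{Id}+L_f+\operatorname{diag}(b\mathbf 1))^{-1}$. This matrix is symmetric and nonnegative, and it vanishes across communities. Since $R(\mathbf 1+b\mathbf 1)=\mathbf 1$, its row and column sums lie in $[1/(1+2t),1]$. We use nothing else about $f$.

The matrix $z=\tilde G_i\tilde x^{i-1}$ satisfies

$$
z=R\tilde x^{i-1}+R\,bz.\tag{10}
$$

For $w\in V_l$, put $\zeta_w=1-z_{wl}$.

**Claim.** *Suppose that $\zeta\le g+o(1)\mathbf 1$ for some $g\ge0$ with $\|g\|_1\le n/m^2$. Then, for all $u\in V_k$ and $j\ne k$,*

$$
(bz)_{uk}/\pi_k\ge(1-o(1))t,\qquad(bz)_{uj}/\pi_j\le(\rho+o(1))t.\tag{11}
$$

Indeed, for every $l$,

$$
|(bz)_{ul}-b(u,V_l)|\le(b\zeta)_u\le\frac{(m+1)t}n\|g\|_1+o(t)=o(t).
$$

So (11) follows from (9) and (H1).

**Proof of (a).** Here $t=t^\star=o(1)$. We show by induction that $\|y^i\|_1\le(1-\kappa)^{-i}\|y^0\|_1$. By (H1), this bound is at most $e^{2T}O(n/m^3)=o(n/m^2)$.

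Assume the bound at step $i-1$. For $u\in V_k$, (10) gives $z_{uk}\ge(R\mathbf 1)_u-(Ry^{i-1})_u$. Hence $\zeta\le Ry^{i-1}+2t\mathbf 1$, and the claim applies. Since $\rho\theta<1$, it gives $(bz)_{uj}\le\kappa\pi_j$ for all $u\in V_k$ and $j\ne k$. By (10),

$$
(z_{uj}-\kappa\pi_j)_+\le(R\tilde x^{i-1})_{uj}.
$$

Sum over $j\ne k$ and divide by the normalizing factor in $\Pi$, which is at least $1-\kappa$. This yields $y^i\le(1-\kappa)^{-1}Ry^{i-1}$ and completes the induction.

**Proof of (b).** For $u\in V_k$, the definition of $\Pi$ gives $z_{uk}\ge(1-\kappa)\tilde x^i_{uk}$. Thus $\zeta\le y^i+\kappa\mathbf 1$, and (11) holds at every step.

Set $c_0=\alpha_1(\theta-1)/4$ and $r_i=\min(\theta,c_0\kappa i)$. Fix $k\ne j$. We show by induction that

$$
\tilde x^i_{uk}/\pi_k\ge r_i\,\tilde x^i_{uj}/\pi_j\qquad\text{for every }u\in V_k.\tag{12}
$$

This is trivial for $i=0$. Assume it at step $i-1$, and write $r=r_{i-1}$ and $\hat z_l=z_{ul}/\pi_l$. Note that $1-r\rho\ge1-\theta\rho>0$. By (10), (11) and $t\ge t^\star$,

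$$
\hat z_k-r\hat z_j\ge\frac t{1+2t}\,(1-r\rho-o(1))\ge\kappa\big(\theta(1-r\rho)-o(1)\big).
$$

Consequently,

$$
(\hat z_k-\kappa)-r(\hat z_j-\kappa)\ge\kappa\big(\theta-1+r(1-\theta\rho)-o(1)\big)\ge\frac{(\theta-1)\kappa}2 .
$$

If $\hat z_j\le\kappa$, then $\tilde x^i_{uj}=0$ and (12) holds. Otherwise $0<\hat z_j-\kappa\le2/\alpha_1$, so

$$
\hat z_k-\kappa\ge(r+c_0\kappa)(\hat z_j-\kappa).
$$

Normalization preserves this ratio, so (12) holds again.

Since $\kappa m=T\to\infty$, we have $r_m=\theta$. Thus $\tilde x^m_{uk}/\pi_k$ is the largest of the numbers $\tilde x^m_{ul}/\pi_l$. Their average with weights $\pi_l$ is $1$, so it is at least $1$. Together with (12), this gives the margin $1-1/\theta$. ∎

## Appendix B. Proof of Theorem 2

**The alternative models.** Let $\mathbb P$ be the law of the SBM, together with the internal randomness of the algorithm. Put $\mu=p^aq^{1-a}$. By (2), $p/\mu\ge\sqrt{1+\epsilon}$. Fix a constant $\delta>0$ such that $(1+\delta)\mu\le p$.

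For $v\in V_1$, define $\mathbb Q_v$ by moving $v$ to $V_2$ and setting

$$
P_{vw}=\mu\quad(w\in V_1\setminus\{v\}),\qquad P_{vw}=(1+\delta)\mu\quad(w\in V_2).
$$

All other edge probabilities are unchanged. For any sequence of choices of $v$, this is an assortative model with levels $((1+\delta)\mu,\mu)$, and these levels satisfy (2).

Let $\mathcal E^v$ be the misclassified set relative to the modified partition. We keep $\mathcal E$ for the original partition.

Call the output *close* if $|\mathcal E|\le\alpha_1n/2$. A close output has the same unique optimal relabelling for both partitions. Therefore

$$
\text{if the output is close, then }v\in\mathcal E\text{ or }v\in\mathcal E^v.\tag{13}
$$

**The likelihood ratio.** Let $\Lambda_v=d\mathbb Q_v/d\mathbb P$. Under $\mathbb Q_v$, $\log\Lambda_v$ is a sum of independent terms with total variance $O(d)$. Its mean $\ell$ does not depend on $v$. With $\varphi$ as in (3),

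$$
\ell=n\big[\alpha_1\varphi(\mu,p)+\alpha_2\varphi((1+\delta)\mu,q)\big]+o(d)=(1+O(\delta)+o(1))\,nI.\tag{14}
$$

The constant in $O(\delta)$ does not depend on $\delta$. Set $M=\exp(\ell+d^{2/3})$. By Chebyshev's inequality, $\mathbb Q_v\{\Lambda_v\le M\}\to1$ uniformly in $v$.

**Proof of (i).** Apply vertexwise consistency along a worst sequence of choices of $v$. This gives

$$
\max_{v\in V_1}\max_{u\in V}\mathbb Q_v\{u\in\mathcal E^v\}\to0.\tag{15}
$$

Since $|\mathcal E|\le|\mathcal E^v|+1$, Markov's inequality shows that the output is close with $\mathbb Q_v$-probability $1-o(1)$. By (13),

$$
\mathbb P\{v\in\mathcal E\}\ge M^{-1}\,\mathbb Q_v\{\text{close},\ v\notin\mathcal E^v,\ \Lambda_v\le M\}=(1-o(1))M^{-1}.
$$

As $\delta$ can be taken arbitrarily small, (14) proves (i).

**Proof of (ii) and (iii).** Consider any algorithm. By (14) and the hypothesis on $s$, we can choose $\delta$ such that $sM=o(n)$. Define

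$$
Y_v=\Lambda_v\mathbf 1\{\Lambda_v\le M\},\qquad\bar Y=\frac1{|V_1|}\sum_{v\in V_1}Y_v.
$$

Under $\mathbb P$, we have $\mathbb EY_v=1-o(1)$ and $\mathbb EY_v^2\le M$. For distinct $u,v\in V_1$, the products $\Lambda_u$ and $\Lambda_v$ share only the factor for the pair $uv$. Hence

$$
\mathbb E[Y_uY_v]\le\mathbb E[\Lambda_u\Lambda_v]=1+\frac{(p-\mu)^2}{p(1-p)}=1+o(1).
$$

As $M=o(n)$, it follows that $\mathbb E(\bar Y-1)^2\to0$.

Let $\mathcal G=\{|\mathcal E|<s\}$. On $\mathcal G$ the output is close, and the vertices of $\mathcal E$ contribute at most $sM/|V_1|=o(1)$ to $\bar Y$. Using (13) in the last step,

$$
\begin{aligned}
\mathbb P(\mathcal G)&=\mathbb E[\bar Y\mathbf 1_{\mathcal G}]+o(1)\\
&\le\frac1{|V_1|}\sum_{v\in V_1}\mathbb Q_v\{\mathcal G,\ v\notin\mathcal E\}+o(1)\\
&\le\max_{v\in V_1}\mathbb Q_v\{v\in\mathcal E^v\}+o(1).
\end{aligned}
$$

For a vertexwise consistent algorithm, the right side tends to zero by (15), which proves (ii). If instead $\mathbb P(\mathcal G)\to1$, then the model $\mathbb Q_v$ for a maximizing $v$ proves (iii). ∎

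In the last example of Section 3, $\mu=\frac{\log n}{2n}$. Taking $\delta=1/2$ in (14) gives

$$
\frac{\ell}{\log n}\to\tfrac14\varphi(\tfrac12,4)+\tfrac34\varphi(\tfrac34,\tfrac14)<0.86 .
$$

So $M=o(n)$, and the proof of (iii) applies with $s=1$ and this value of $\delta$.
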